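# The Dynamic Regret of the Self-Tuning Regulator Depends on the Direction of the Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a Linear Quadratic Regulator (LQR) whose unknown dynamics move along a smooth path over a horizon $T$. Luo, Gupta and Kolar obtain dynamic regret $\tilde O(T^{3/5})$ here by freezing the feedback gain while they estimate. We ask what happens when the gain is updated at every step, as in the classical self-tuning regulator with forgetting and exploration noise.

The answer depends on the direction in which the path is traversed. If the optimal cost decreases anywhere along the path, the learning loop is unstable. The best regret over all admissible tunings is then $\tilde\Theta(T^{2/3})$, and the tuning that is optimal for a frozen gain gives $\tilde\Omega(T^{4/5})$. Admissible tunings include all those whose frozen-gain error budget is polynomially below $T^{2/3}$. If the plant deteriorates, in a spectral sense that for scalar states means a rising optimal cost, the same regulator attains $\tilde O(T^{3/5})$. Finally, shrinking the estimate by a factor $1-O(1/T)$ per step restores this rate in both directions. The results hold path by path and in all dimensions.

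## 1 Introduction

Consider the system
$$x_{t+1}=A_tx_t+B_tu_t+w_t,\qquad \Theta_t=[A_t\ B_t]=\Theta(t/T),$$
with state $x_t\in\mathbb R^n$, control $u_t\in\mathbb R^d$, and an unknown smooth path $\Theta(\cdot)$. Let $J_t^*$ be the optimal average cost of the stationary system $\Theta_t$. The dynamic regret of a policy is
$$\mathcal R(T)=\sum_{t=1}^T\big(x_t^\top Qx_t+u_t^\top Ru_t-J_t^*\big).$$

The algorithm Dyn-LQR of Luo, Gupta and Kolar (2021) has regret $\tilde O(V_T^{2/5}T^{3/5})$ for dynamics of total variation $V_T$, hence $\tilde O(T^{3/5})$ on any smooth path. It keeps the gain constant on each estimation interval, and its authors stress that their bound on the least squares bias needs this. For stationary systems, freezing is only a convenience for the proof (Jedra and Proutiere, 2021). *Is the same true under drift?*

We answer this for the self-tuning regulator (STR). It runs least squares with memory $W$, recomputes the certainty equivalent gain at every step, and adds exploration noise of variance $\sigma^2$. Its behavior is governed by an explicit $n\times n$ matrix $\Gamma(\tau)$ that is linear in the velocity of the path and satisfies
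$$\operatorname{Tr}\Gamma(\tau)=\tfrac12\,\tfrac{d}{d\tau}J^*(\Theta(\tau)).$$

| Path | Expected regret of the STR |
|---|---|
| $\Gamma$ has an eigenvalue with negative real part somewhere, for instance because $J^*$ decreases somewhere | $\tilde\Omega(T\sigma^2+W)$ for every admissible tuning, and $\tilde\Theta(T^{2/3})$ for the best one |
| All eigenvalues of $\Gamma$ have positive real part everywhere | $\tilde O(T^{3/5})$, with memory $W=T^{7/10}$ |
| Any direction of drift, with leakage of order $1/T$ added to the estimator | $\tilde O(T^{3/5})$ |

Admissibility, defined in Section 5, rules out very weak exploration and a memory comparable to the horizon.

For example, take $n=d=1$ and $B=Q=R=1$. A suitably tuned STR has regret $\tilde O(T^{3/5})$ when $A$ rises linearly from $1/2$ to $1$. With the same tuning, it has regret $\tilde\Omega(T^{7/10})$ when $A$ falls linearly from $1$ to $1/2$.

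**Technical challenges and novelty.**

1. *An instability caused by drift.* Least squares confounds a recent change of gain with a recent change of plant. When the plant improves, the regulator credits its own last move and moves further the same way. When the plant deteriorates, it undoes the move.
2. *A lower bound for a single path.* Two-hypothesis arguments cannot give our bound, since another algorithm does better on the same paths. We instead run the regulator twice on the same plant, with noise that differs at one time step. The two runs have almost the same law, yet they cannot both remain accurate.
3. *An upper bound where pointwise error estimates are too weak.* We construct an energy function that dissipates however ill-conditioned the design matrix is.

**Paper outline.** Section 2 reviews related work. Sections 3–5 give the preliminaries, the model and the algorithm, and Section 6 analyzes the estimator. Sections 7 and 8 contain the upper and lower bounds. The longer proofs are in the appendices.

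**Notation.** We write $[I;K]$ for $I$ stacked on $K$, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. Constants $c,C>0$ depend on the problem but not on $T,W,\sigma$, and $T$ is sufficiently large. The symbols $\lesssim$ and $\tilde O$ hide a factor $C\log^CT$. We set $\Lambda=\log^\alpha T$, where $\alpha$ is a large problem-dependent constant chosen last. In the proofs, hidden factors never depend on $\alpha$, so any fixed positive power of $\Lambda$ dominates them.

## 2 Related Work

**Learning stationary LQR.** Simchowitz and Foster (2020) show that certainty equivalence with exploration noise is rate optimal. Their lower bound uses parameter changes that are invisible in closed loop, and Lemma 1 includes their derivative of the gain in these directions. Wang and Janson (2020) and Jedra and Proutiere (2021) analyze updates at every step and find no loss in the polynomial rate.

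**Unknown time-varying systems.** The closest work is Luo, Gupta and Kolar (2021). Besides their upper bound, they prove an $\Omega(V_T^{1/3}T^{2/3})$ lower bound for periodic restarts. That bound concerns frozen gains and uses random jumps of two sizes. Ours concerns moving gains and holds on a single linear ramp.

They also observe that a bias bound based on the smallest eigenvalue of the design matrix is too weak for their purposes (see also Zhao and Zhang, 2021). We show that for the STR this bound gives the correct optimized exponent. Minasyan et al. (2022) treat time-varying systems under adversarial noise, and Madhusudanarao and Singh (2026) use change detection for piecewise-stationary self-tuning regulation.

**Forgetting and bursting.** Guo, Ljung and Priouret (1993) analyze least squares with forgetting under excitation conditions on the regressors. Duncan, Mandl and Pasik-Duncan (1990) study discounted adaptive control as the discount rate vanishes. Bursting under insufficient excitation is classical (Anderson, 1985; España and Praly, 1993; Tsakalis, 1997), and related escapes occur in macroeconomic learning (Cho, Williams and Sargent, 2002). Riedle and Kokotović (1985) use averaging to derive an eigenvalue criterion for instability caused by unmodeled dynamics. Leakage is due to Ioannou and Kokotović (1984).

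Mistaking an improving environment for a successful move is a known failure of hill-climbing controllers for solar panels (Hussein et al., 1995). We know of no earlier result identifying this effect in least squares LQR control or quantifying its regret.

## 3 Preliminaries – Stationary LQR

Fix $Q,R\succ0$ and noise covariance $I$. For a stabilizable $\Theta=[A\ B]$, let $P$ be the Riccati solution and $K^*=K^*(\Theta)$ the optimal gain. Define
$$M=A+BK^*,\qquad H=R+B^\top PB,\qquad \Sigma=I+M\Sigma M^\top,\qquad J^*=\operatorname{Tr}P .$$
These are smooth functions of $\Theta$, and
$$RK^*+B^\top PM=0,\qquad P=Q+K^{*\top}RK^*+M^\top PM. \tag{1}$$
The first identity gives $A=(I+BR^{-1}B^\top P)M$, so $M$ is invertible whenever $A$ is.

**Lemma 1.** *Let $E=[E_A\ E_B]$ and $F=E[I;K^*]$. The derivatives in direction $E$ satisfy*
$$dK^*=-H^{-1}E_B^\top PM+O(\|F\|),\qquad dJ^*=2\operatorname{Tr}(M^\top PF\Sigma).$$

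*Proof.* Differentiating (1) gives
$$dP=M^\top dP\,M+F^\top PM+M^\top PF,\qquad H\,dK^*=-E_B^\top PM-B^\top dP\,M-B^\top PF .$$
The first equation implies $dP=O(\|F\|)$ and $\operatorname{Tr}dP=2\operatorname{Tr}(M^\top PF\Sigma)$. ∎

## 4 Model and Preliminaries – Drifting LQR

Let $x_1=0$, let the $w_t$ be i.i.d. $\mathcal N(0,I_n)$, and write $z_t=[x_t;u_t]$. A subscript $t$ on $P,K^*,M,H,\Sigma$ means evaluation at $\Theta_t$.

**Assumption 1.** The path $\Theta(\cdot)$ is $C^2$ on $[0,1]$. Each $\Theta(\tau)$ is stabilizable and each $A(\tau)$ is invertible.

Invertibility holds for every sampled continuous-time system. In place of the stabilizing controllers supplied to Dyn-LQR, we give the regulator a crude forecast of the plant.

**Assumption 2.** The regulator knows deterministic compact convex sets $\mathcal C_t$. Each contains the ball of radius $\zeta_0$ about $\Theta_t$ and lies in the ball of radius $\zeta_1$ about $\Theta_t$. Here $0<\zeta_0\le\zeta_1$ are constants, and $\zeta_1$ is sufficiently small in terms of the path and $Q,R$.

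Smallness of $\zeta_1$ makes $K^*$ smooth on these sets and has two further consequences.

First, by (1), every matrix $A_t+B_tK^*(\Theta)$ with $\Theta\in\mathcal C_t$ contracts the $P_t$-norm by a fixed factor. Since $P_{t+1}-P_t=O(1/T)$, products of such matrices decay exponentially.

Second, Lemma 1 and the invertibility of $M_t$ give
$$\|E\|\le C\big(\|K^*(\Theta_t+E)-K_t^*\|+\|E[I;K_t^*]\|\big)\qquad\text{for }\|E\|\le\zeta_1. \tag{2}$$

## 5 Algorithm STR

The parameters are a memory $W$, an exploration level $\sigma$, and a constant leakage $\kappa\ge0$. The plain regulator has $\kappa=0$. Put
$$\lambda=1-1/W,\qquad \chi=1-\kappa/T,\qquad \Delta=W/T .$$

> **STR$(W,\sigma,\kappa)$.** At each time $t$, compute
> $$\hat\Theta_t\in\arg\min_{\Theta\in\mathcal C_t}\ \sum_{s<t}\lambda^{t-1-s}\,\|\chi^{t-s}x_{s+1}-\Theta z_s\|^2. \tag{3}$$
> Set $K_t=K^*(\hat\Theta_t)$ and play $u_t=K_tx_t+\sigma\eta_t$, with $\eta_t$ i.i.d. $\mathcal N(0,I_d)$.

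Write $\langle f\rangle_t=\sum_{s<t}\lambda^{t-1-s}f_s$ and $\Upsilon_t=\langle zz^\top\rangle_t$. Once $\Upsilon_t$ is invertible, the unconstrained minimizer $\check\Theta_t$ of (3) follows recursive least squares with shrinkage:
$$\check\Theta_{t+1}=\chi\big[\check\Theta_t+(x_{t+1}-\check\Theta_tz_t)z_t^\top\Upsilon_{t+1}^{-1}\big]. \tag{4}$$
The estimates $\hat\Theta_t$ and $\check\Theta_t$ coincide if either is at distance less than $\zeta_0$ from $\Theta_t$. We let $\mathcal F_t$ be generated by $(\eta_s,w_s)_{s<t}$.

**Definition 1.** A tuning is *admissible* if $0<\sigma\le1$, $\ \sigma^2W^2\ge\Lambda T$ and $W\le T/\Lambda$.

To interpret this, recall the usual frozen-gain budget for exploration, variance and bias:
$$T\Big(\sigma^2+\frac1{\sigma^2W}+\Delta^2\Big).$$
It has order $T^{3/5}$ at the admissible tuning $W=T^{4/5}$, $\sigma^2=T^{-2/5}$. Its first two terms sum to at least $T(\sigma^2W^2)^{-1/3}$, so every inadmissible tuning has budget at least $T^{2/3}\Lambda^{-1/3}$. All tunings below are admissible.

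**Definition 2.** Along the path, let
$$D=\dot A+\dot BK^*+\kappa M,\qquad \Gamma=M^\top PD\,\Sigma .$$

For $\kappa=0$, Lemma 1 gives $\dot J^*=2\operatorname{Tr}\Gamma$, and reversing the path changes the sign of $\Gamma$.

## 6 Estimation Error with a Moving Gain

We separate the error that is visible in closed loop from the error that is not. Define
$$X_t=\langle xx^\top\rangle_t,\qquad \bar K_t=\langle ux^\top\rangle_tX_t^{-1},\qquad S_t=\langle uu^\top\rangle_t-\bar K_tX_t\bar K_t^\top .$$
Thus $\bar K_t$ is the recent average gain, and $S_t$ measures the excitation around it. For any $E=[E_A\ E_B]$,
$$\|E\Upsilon_t^{1/2}\|_F^2=\|E[I;\bar K_t]X_t^{1/2}\|_F^2+\|E_BS_t^{1/2}\|_F^2. \tag{5}$$
The *closed-loop lag* and the *hidden error* are, respectively,
$$L_t=(\Theta_t-\check\Theta_t)[I;\bar K_t],\qquad \beta_t=\check B_t-B_t .$$
Hence $\check\Theta_t-\Theta_t=[\,-L_t-\beta_t\bar K_t\ \ \ \beta_t\,]$. Finally, put
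$$r_t=u_t-\bar K_tx_t,\quad \gamma_t=1-x_t^\top X_{t+1}^{-1}x_t,\quad g_t=\gamma_tS_{t+1}^{-1}r_t,\quad \Xi_t=\Theta_{t+1}-\chi\Theta_t=O(1/T).$$

**Lemma 2.** *Whenever $\Upsilon_t$ is invertible,*
$$\bar K_{t+1}=\bar K_t+r_tx_t^\top X_{t+1}^{-1},\qquad S_{t+1}=\lambda S_t+\gamma_tr_tr_t^\top, \tag{6}$$
$$L_{t+1}=\chi\big[L_t-(L_tx_t+w_t)x_t^\top X_{t+1}^{-1}\big]+\Xi_t[I;\bar K_{t+1}], \tag{7}$$
$$\beta_{t+1}=\chi\big[\beta_t+(w_t+L_tx_t-\beta_tr_t)g_t^\top\big]-\Xi_t[0;I]. \tag{8}$$

Note that $X_{t+1}$, $S_{t+1}$ and $g_t$ are determined before $w_t$ is drawn.

**An illustrative example.** This paragraph is heuristic and is not used in the proofs. Take $n=d=1$. The lag is about $\Delta D$. By Lemma 1, a hidden error $\beta$ moves the gain by about $-\beta PM/H$. The term $L_tx_tg_t^\top$ in (8) therefore feeds $\beta$ back into itself.

Averaging, linearizing, and measuring time in units of $W$ gives the oscillator
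$$\ddot y+\Big(2+\frac{\Delta\,\Gamma}{\sigma^2H}\Big)\dot y+y=0,$$
where $y$ is a smoothed gain error. For $\Gamma<0$, positive damping requires $\sigma^2$ to be at least of order $\Delta$. The frozen-gain tuning has only $\sigma^2=\Delta^2$.

**Results.** Let
$$v_t=u_t-K_t^*x_t,\qquad \bar v_t^2=\langle\|v\|^2\rangle_t/W,\qquad W_t=\min\{t,W\},\qquad t_1=\lceil W\log^2T\rceil .$$
Then $\sum_t\bar v_t^2\le\sum_t\|v_t\|^2$.

**Lemma 3.** *There is an event $\mathcal G$ of probability at least $1-T^{-2}$ on which $\|w_t\|,\|\eta_t\|,\|z_t\|\lesssim1$ for all $t$, and the following hold.*

*(a) For $t\ge2\log^2T$, we have $X_t\succeq cW_tI$, $\ S_t\succeq c\sigma^2W_tI$, $\ \|\bar K_t\|\lesssim1$, and*
$$\|(\hat\Theta_t-\Theta_t)\Upsilon_t^{1/2}\|_F^2\le\|(\check\Theta_t-\Theta_t)\Upsilon_t^{1/2}\|_F^2\lesssim1+W\Delta^2 .$$

*(b) For every interval $\mathcal I$,*
$$\Big\|\sum_{t\in\mathcal I}(x_tx_t^\top-\Sigma_t)\Big\|\lesssim\sqrt{|\mathcal I|}+\sum_{t\in\mathcal I}\|v_t\| .$$

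*(c) For $t\ge t_1$,*
$$\|\bar K_t-K_t^*\|+\sqrt{\|S_t\|/W}\lesssim\bar v_t+\Delta,\qquad \|X_t/W-\Sigma_t\|\lesssim\bar v_t+\Delta+W^{-1/2},$$
$$\|L_t-\Delta D_t\|\lesssim\Delta(\bar v_t+\Delta)+W^{-1/2}.$$

Both lemmas are proved in Appendix A.

## 7 Regret Upper Bounds for STR

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

*(i) For every admissible tuning,*
$$\mathbb E\,\mathcal R(T)\lesssim T\Big(\sigma^2+\frac1{\sigma^2W}+\frac{\Delta^2}{\sigma^2}\Big).$$
*For $W=\sqrt\Lambda\,T^{2/3}$ and $\sigma^2=T^{-1/3}$, this is $\tilde O(T^{2/3})$.*

*(ii) Suppose that all eigenvalues of $\Gamma(\tau)$ have positive real part for every $\tau\in[0,1]$. Then $W=T^{7/10}$ and $\sigma^2=\Lambda T^{-2/5}$ give $\mathbb E\,\mathcal R(T)=\tilde O(T^{3/5})$.*

**Corollary 1 (leakage).** *Let $F=P^{1/2}(\dot A+\dot BK^*)M^{-1}P^{-1/2}$. For any constant $\kappa>\max_\tau\|F(\tau)\|$, the tuning in (ii) gives regret $\tilde O(T^{3/5})$, whatever the direction of the drift.*

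*Proof.* We have
$$\Sigma\Gamma+\Gamma^\top\Sigma=\Sigma M^\top P^{1/2}(F+F^\top+2\kappa I)P^{1/2}M\Sigma\succ0 .$$
By Lyapunov's theorem, the hypothesis of (ii) holds. ∎

### 7.1 Regret Decomposition

Completing the square gives
$$x_t^\top Qx_t+u_t^\top Ru_t-J_t^*=v_t^\top H_tv_t+x_t^\top P_tx_t-\mathbb E[x_{t+1}^\top P_tx_{t+1}\mid\mathcal F_t,\eta_t].$$
By the exponential stability in Section 4, the fourth moments of $z_t$ are bounded. Summing and using $P_{t+1}-P_t=O(1/T)$, we obtain
$$\mathbb E\,\mathcal R(T)=\sum_t\mathbb E[v_t^\top H_tv_t]+O(1),\qquad \mathbb E\|v_t\|^2=\mathbb E\|(K_t-K_t^*)x_t\|^2+d\sigma^2. \tag{9}$$
By Cauchy–Schwarz, an event of probability $O(T^{-2})$ contributes $O(1)$ to this sum.

### 7.2 Bounding the Total Hidden Error

The main step is the following inequality, proved by an energy argument in Appendix B.

**Lemma 4.** *In the setting of Theorem 1(ii), with probability at least $1-2T^{-2}$,*
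$$\Lambda\sum_{t=t_1}^{T-1}\|\beta_t\|^2\lesssim T^{3/5}+\sum_{t=t_1}^{T-1}\big(\|\beta_t\|^2+\bar v_t^2+\sigma^2\big).$$

*Proof of Theorem 1.* On $\mathcal G$, identity (5) and Lemma 3(a) give
$$\|v_t\|^2\lesssim\sigma^2+\frac{1+W\Delta^2}{\sigma^2W_t}. \tag{10}$$
For $t<2\log^2T$ this follows from $\|v_t\|\lesssim1$. Summing (10) proves (i).

With the tuning in (ii), (10) gives $\sum_{t<t_1}\|v_t\|^2\lesssim\sqrt T$. For $t\ge t_1$, Lemma 3(a) gives $\|L_t\|\lesssim\Delta\le\sigma$ and $\|\beta_t\|\lesssim T^{-1/10}$. Hence $\hat\Theta_t=\check\Theta_t$ and $\|v_t\|\lesssim\|\beta_t\|+\sigma$. Lemma 4 now yields
$$\Lambda\sum\|\beta_t\|^2\lesssim\Lambda T^{3/5}+\sum\|\beta_t\|^2 .$$
For large $\alpha$, the last sum is absorbed into the left side. Thus $\sum_t\|v_t\|^2\lesssim\Lambda T^{3/5}$, and (9) completes the proof. ∎

## 8 Regret Lower Bound

**Theorem 2.** *Let Assumptions 1 and 2 hold. Suppose that $\Gamma(\tau)$ has an eigenvalue with negative real part for some $\tau$. Then, for all large $T$ and every admissible tuning,*
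$$\mathbb E\,\mathcal R(T)\ \ge\ \max\{cT\sigma^2,\ W/\Lambda\}\ \ge\ c'\,T^{2/3}\Lambda^{-1/3}.$$

Since $\dot J^*=2\operatorname{Tr}\Gamma$ when $\kappa=0$, Theorems 1(i) and 2 have the following consequence.

**Corollary 2.** *Suppose that $J^*(\Theta(\tau_2))<J^*(\Theta(\tau_1))$ for some $\tau_1<\tau_2$. Then the best admissible tuning of the plain STR has regret $\tilde\Theta(T^{2/3})$, and the tuning $W=T^{4/5}$, $\sigma^2=T^{-2/5}$ has regret $\tilde\Omega(T^{4/5})$. In particular, this holds on every closed path along which $J^*$ is not constant.*

We now prepare the proof of Theorem 2. Put
$$\epsilon=\Lambda^{-1/2},\qquad \rho=\sqrt{\epsilon\Delta}.$$
The bound $cT\sigma^2$ follows from (9). It exceeds $W/\Lambda$ when $\sigma>\rho$, so we may assume $\sigma\le\rho$. Admissibility then gives
$$\sigma^2W\Delta\ge\epsilon^{-2},\qquad W^{-1/2}\le\epsilon\Delta,\qquad \Delta\le\epsilon^2,\qquad \Delta\le\rho\le\epsilon. \tag{11}$$

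By continuity, there is a closed interval $\mathcal J\subset(0,1)$ of positive length on which $\Gamma$ has an eigenvalue with real part at most $-c$. Fix a time $a$ with $a/T\in\mathcal J$. Call $a$ *quiet* if $\bar v_a\le\rho$ and $\|\beta_a\|\le\rho$. Define
$$\mu=\lambda_{\min}(S_a),\qquad h=\lceil\mu/\Delta\rceil,\qquad N=h\lceil\log^2T\rceil,\qquad b=\inf\{t\ge a:\|\beta_t\|>2\rho\}.$$
Here $h$ is the time scale of the instability, and $b$ is the time of the next burst. The following lemmas, proved in Appendix C, show that bursts are not brief and that they occur soon.

**Lemma 5.** *On $\mathcal G$, if $a$ is quiet and $b\le a+N$, then $\|\beta_t\|>\rho$ for $\gtrsim N$ times $t\in[a,a+N]$.*

**Lemma 6.** *Uniformly in $a$ and in the tuning, $\ \Pr(a\text{ is quiet and }b>a+N)\le\frac12+o(1)$.*

*Proof of Theorem 2.* Let $f_t=\bar v_t^2+\|\hat\Theta_t-\Theta_t\|^2$ for $t_1\le t\le T$, and $f_t=0$ otherwise.

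**Step 1: the estimation error is large.** If $\|\beta_t\|>\rho$, then $f_t\ge\rho^2$, because either $\hat\Theta_t=\check\Theta_t$ or $\|\hat\Theta_t-\Theta_t\|\ge\zeta_0$. In particular, $f_a\ge\rho^2$ whenever $a$ is not quiet.

By Lemmas 5 and 6, each $a$ with $a/T\in\mathcal J$ therefore has the following property with probability at least $1/3$: the event $\mathcal G$ holds, and $f$ has average $\gtrsim\rho^2$ on some interval starting at $a$. The Hardy–Littlewood maximal inequality says that at most $C\sum_tf_t/\vartheta$ points start an interval on which the average is at least $\vartheta$. Hence
$$\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_tf_t\Big]\gtrsim T\rho^2=\epsilon W. \tag{12}$$

**Step 2: estimation error causes regret.** On $\mathcal G$, Lemma 3(a,c) and (11) give $\|(\hat\Theta_t-\Theta_t)[I;K_t^*]\|\lesssim\bar v_t+\Delta$. By (2),
$$f_t\lesssim\|K_t-K_t^*\|^2+\bar v_t^2+\Delta^2 .$$

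The gain $K_t$ depends on $x_t$, so we compare it with the gain $K_t^\circ$ obtained by deleting the term $s=t-1$ from (3). On $\mathcal G$, the deleted term has gradient $\tilde O(1)$ on $\mathcal C_t$, and the objective is $\gtrsim\sigma^2W$ strongly convex. Thus
$$\|K_t-K_t^\circ\|\lesssim1/(\sigma^2W)\le\Delta .$$
The matrix $K_t^\circ$ is $\mathcal F_{t-1}$-measurable, and $x_t$ contains the fresh noise $w_{t-1}$. Therefore
$$\mathbb E\|K_t^\circ-K_t^*\|_F^2\le\mathbb E\|(K_t^\circ-K_t^*)x_t\|^2\le2\,\mathbb E\|v_t\|^2+\tilde O(\Delta^2).$$
Here the complement of $\mathcal G$ contributes $O(1/T)=O(\Delta^2)$.

Combining these bounds with (12) gives
$$\epsilon W\lesssim\sum_t\mathbb E\|v_t\|^2+T\Delta^2 .$$
Since $T\Delta^2\le\epsilon^2W$, the last term can be absorbed. By (9), $\mathbb E\,\mathcal R(T)\gtrsim\epsilon W$, and so $\mathbb E\,\mathcal R(T)\ge\epsilon^2W=W/\Lambda$ for large $\alpha$. Finally, admissibility gives
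$$(T\sigma^2)^{1/3}(W/\Lambda)^{2/3}\ge T^{2/3}\Lambda^{-1/3}. \qquad∎$$

## 9 Concluding Thoughts

Freezing the gain cuts a feedback loop between estimation bias and control. For the plain STR, that loop changes the regret exponent whenever the plant improves. Leakage offers an alternative to freezing: it makes old data look more stable than it was, so the estimator always sees a deteriorating plant.

**Open questions.** The lower bound does not cover inadmissible tunings. The most interesting of these is $\sigma=0$, where noise in the learning loop can dominate the drift. We also leave open the boundary case in which the spectrum of $\Gamma$ touches the imaginary axis without crossing it. Finally, the exponent $3/5$ in Theorem 1 matches the guarantee for Dyn-LQR, but we have not shown that it is the best the STR can achieve on a smooth path.

## Appendix A: Proofs for Section 6

### A.1 Proof of Lemma 2

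We have $\bar K_{t+1}X_{t+1}=\lambda\bar K_tX_t+u_tx_t^\top=\bar K_tX_{t+1}+r_tx_t^\top$. Expanding the residuals around $\bar K_t$ gives
$$S_{t+1}=\lambda S_t+r_tr_t^\top-(\bar K_{t+1}-\bar K_t)X_{t+1}(\bar K_{t+1}-\bar K_t)^\top .$$
These two identities prove (6).

Block inversion, together with $u_t-\bar K_{t+1}x_t=\gamma_tr_t$, gives
$$z_t^\top\Upsilon_{t+1}^{-1}[I;\bar K_{t+1}]=x_t^\top X_{t+1}^{-1},\qquad z_t^\top\Upsilon_{t+1}^{-1}[0;I]=g_t^\top .$$
The prediction error in (4) equals $w_t+L_tx_t-\beta_tr_t$. Subtract $\Theta_{t+1}=\chi\Theta_t+\Xi_t$ from (4). Multiplying on the right by $-[I;\bar K_{t+1}]$ gives (7), and multiplying by $[0;I]$ gives (8). ∎

### A.2 A martingale bound

Order the noise as $\eta_1,w_1,\eta_2,w_2,\dots$. Let $\xi_t$ be a fixed entry of $\eta_t$, $w_t$ or $w_tw_t^\top-I$, and let the scalar $F_t$ be determined before $\xi_t$ is drawn. With probability $1-e^{-c\log^2T}$, every interval $\mathcal I$ on which $|F_t|\le T^{10}$ satisfies
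$$\Big|\sum_{t\in\mathcal I}F_t\xi_t\Big|\lesssim\Big(\sum_{t\in\mathcal I}F_t^2\Big)^{1/2}+T^{-10}. \tag{13}$$

To see this, fix $\mathcal I$ and a level $V$, and stop the sum just before $\sum F_t^2$ exceeds $V^2$. The $\xi_t$ are centered and sub-exponential, so the stopped sum satisfies $\mathbb E\exp(\pm c\sum F_t\xi_t/V)\le C$. Apply Markov's inequality, and take a union bound over intervals and dyadic $V\in[T^{-10},T^{11}]$.

We may use (13) entrywise, and for polynomially many sequences at once.

### A.3 Proof of Lemma 3

The bounds on $w_t,\eta_t,z_t$ follow from Gaussian tails and exponential stability. Admissibility gives $W\ge\sqrt T$ and $\sigma^2\ge1/T$.

**(a)** Fix a unit vector $\psi\in\mathbb R^d$ and a vector $\phi\in\mathbb R^n$ with $\|\phi\|\le T$. Given $\mathcal F_s$, the variable $\phi^\top x_s+\psi^\top u_s$ is Gaussian with variance $\sigma^2$. Its modulus exceeds $\sigma/2$ with conditional probability at least $1/2$.

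By Azuma's inequality, this happens for at least a quarter of the last $\lfloor W_t/2\rfloor$ indices before $t$, except with probability $e^{-c\log^2T}$. These indices have weight at least $c$. A union bound over a net of mesh $T^{-3}$ gives
$$\langle(\phi^\top x+\psi^\top u)^2\rangle_t\ge c\sigma^2W_t$$
for all such $\phi,\psi$. The same argument using $w_{s-1}$ gives $X_t\succeq cW_tI$, and hence $\|\bar K_t\|\lesssim1$. Taking $\phi=-\bar K_t^\top\psi$ gives the bound on $S_t$.

The normal equations read
$$(\Theta_t-\check\Theta_t)\Upsilon_t=\sum_{s<t}\lambda^{t-1-s}\big[(\Theta_t-\chi^{t-s}\Theta_s)z_s-\chi^{t-s}w_s\big]z_s^\top. \tag{14}$$
Multiply on the right by $\Upsilon_t^{-1/2}$. By Bessel's inequality, the drift part has squared norm at most
$$\sum_{s<t}\lambda^{t-1-s}\|(\Theta_t-\chi^{t-s}\Theta_s)z_s\|^2\lesssim W\Delta^2 .$$
The noise part is $\tilde O(1)$, by (13) on a polynomially fine net of directions and $\lambda_{\min}(\Upsilon_t)\gtrsim1/T$. Finally, $\hat\Theta_t$ is the projection of $\check\Theta_t$ onto the convex set $\mathcal C_t\ni\Theta_t$ in the norm (5), so it is no farther from $\Theta_t$.

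**(b)** Let $\mathcal P_t$ be the inverse of the map $F\mapsto F-M_tFM_t^\top$. Since $x_{t+1}=M_tx_t+B_tv_t+w_t$,
$$x_tx_t^\top-\Sigma_t=\mathcal P_t\big(x_tx_t^\top-x_{t+1}x_{t+1}^\top+M_tx_tw_t^\top+w_tx_t^\top M_t^\top+w_tw_t^\top-I\big)+\tilde O(\|v_t\|).$$
The first two terms telescope to $\tilde O(1)$, because $\mathcal P_{t+1}-\mathcal P_t=O(1/T)$. The other terms inside $\mathcal P_t$ are covered by (13).

**(c)** We have $\|u_s-K_t^*x_s\|\lesssim\|v_s\|+(t-s)/T$, and
$$\big\langle(u-K_t^*x)(u-K_t^*x)^\top\big\rangle_t=S_t+(\bar K_t-K_t^*)X_t(\bar K_t-K_t^*)^\top .$$
This gives the first bound.

For $t\ge t_1$ and $j\in\{0,1\}$, the weights $(t-s)^j\lambda^{t-1-s}$ sum to $W^{j+1}$, up to a superpolynomially small error. Summation by parts, part (b) and Cauchy–Schwarz give
$$\sum_{s<t}(t-s)^j\lambda^{t-1-s}x_sx_s^\top=W^{j+1}\big(\Sigma_t+\tilde O(\bar v_t+\Delta+W^{-1/2})\big). \tag{15}$$
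The case $j=0$ is the second bound.

The first $n$ columns of (14) equal $L_tX_t$, and
$$(\Theta_t-\chi^{t-s}\Theta_s)z_s=\frac{t-s}T\big(D_tx_s+O(\|v_s\|)\big)+\tilde O\Big(\frac{(t-s)^2}{T^2}\Big).$$
By (13) and (15),
$$L_tX_t=\Delta D_tX_t+\tilde O\big(W\Delta(\bar v_t+\Delta)+\sqrt W\big).$$
Multiplying by $X_t^{-1}$ gives the third bound. ∎

## Appendix B: Proof of Lemma 4

Put $\theta=T^{-1/20}$, so that
$$W=\theta^{-14},\qquad \Delta=\theta^6,\qquad \sigma^2=\Lambda\theta^8 .$$
We work on $\mathcal G$ and on the events (13) used below, with $t_1\le t<T$.

**Step 1: preliminary bounds.** Let $e_t^2=\|\beta_t\|^2+\bar v_t^2+\sigma^2$. Lemma 3 and (10) give $\theta^4\le e_t\lesssim\theta^2$ and $\hat\Theta_t=\check\Theta_t$. They also give
$$\|v_t\|,\ \|r_t\|,\ \|\bar K_t-K_t^*\|,\ \sqrt{\|S_t\|/W}\ \lesssim e_t,\qquad \|\beta_tS_t^{1/2}\|\lesssim\theta^{-1},$$
$$X_t=W\big(\Sigma_t+\tilde O(\theta^2)\big),\qquad Y_t:=L_tX_t=\theta^{-8}\big(D_t\Sigma_t+\tilde O(\theta)\big).$$
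Since $\Gamma$ is invertible along the path, $\|Y_t^{-1}\|\le C\theta^8$. Define the $n\times d$ matrices
$$p_t=Y_t^{-1}\beta_tS_t,\qquad y_t=(\bar K_t-K_t^*)^\top-p_t,$$
$$q_t=(K_t-\bar K_t)^\top,\qquad k_t=(\bar K_{t+1}-\bar K_t)^\top=X_{t+1}^{-1}x_tr_t^\top .$$
Then $\|p_t\|\lesssim\theta^8\cdot\theta^{-1}\cdot\theta^{-7}e_t=e_t$. Also $\|y_t\|,\|q_t\|\lesssim e_t$ and $\|k_t\|\lesssim e_t/W$.

**Step 2: dynamics of $p_t$ and $y_t$.** Let $G_t=\Xi_t[I;\bar K_{t+1}]X_{t+1}$. Using $\gamma_tX_t^{-1}x_t=\lambda X_{t+1}^{-1}x_t$, Lemma 2 becomes
$$Y_{t+1}=\chi\lambda Y_t-\chi w_tx_t^\top+G_t,$$
$$\beta_{t+1}S_{t+1}=\chi\lambda Y_t(p_t+k_t)+\chi\gamma_tw_tr_t^\top-\Xi_t[0;I]S_{t+1}.$$
Eliminate $\chi\lambda Y_t$ and use $x_t^\top k_t=(1-\gamma_t)r_t^\top$. This gives the exact identity
$$p_{t+1}=p_t+k_t+Y_{t+1}^{-1}\big[\chi w_t(x_t^\top p_t+r_t^\top)-G_t(p_t+k_t)-\Xi_t[0;I]S_{t+1}\big].$$

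By Step 1, $G_t=\Delta(D_t\Sigma_t+\tilde O(\theta^2))$ and $\|Y_{t+1}-Y_t\|\lesssim1$. Therefore
$$Y_{t+1}^{-1}G_t=\frac{I+\tilde O(\theta)}W,\qquad \|Y_{t+1}^{-1}-Y_t^{-1}\|\lesssim\theta^{16},\qquad \|Y_{t+1}^{-1}\Xi_t[0;I]S_{t+1}\|\lesssim\theta^{16}e_t .$$
Moreover $\|K_{t+1}^*-K_t^*\|\le C/T\le C\theta^{16}e_t$. Put $\xi_t=\chi Y_t^{-1}w_t(x_t^\top p_t+r_t^\top)$, so that $\|\xi_t\|\lesssim\theta^8e_t$. We obtain
$$\begin{aligned}p_{t+1}-p_t&=k_t-p_t/W+\xi_t+\tilde O(\theta^{15}\|p_t\|+\theta^{16}e_t),\\ y_{t+1}-y_t&=p_t/W-\xi_t+\tilde O(\theta^{15}\|p_t\|+\theta^{16}e_t).\end{aligned} \tag{16}$$

Since $r_t^\top=x_t^\top q_t+\sigma\eta_t^\top$,
$$Wk_t=q_t+m_t+\tilde O(\theta^2e_t),\qquad m_t:=\Sigma_t^{-1}\big[(x_tx_t^\top-\Sigma_t)q_t+\sigma x_t\eta_t^\top\big]. \tag{17}$$
Finally, $(\hat\Theta_t-\Theta_t)[I;K_t^*]=-L_t-\beta_t(\bar K_t-K_t^*)=\tilde O(\theta^2e_t)$. Lemma 1 and Taylor's theorem give
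$$q_t+y_t+p_t=(K_t-K_t^*)^\top=-M_t^\top P_t\beta_tH_t^{-1}+\tilde O(\theta^2e_t). \tag{18}$$

**Step 3: the energy.** The spectral hypothesis provides a $C^1$ family $Z(\tau)\succ0$ with $Z\Gamma+\Gamma^\top Z=I$. Define
$$(p,y)_t=\operatorname{Tr}(p^\top Z_t\,y\,H_t),\qquad \mathcal E_t=\tfrac12(p_t,p_t)_t+\tfrac12(y_t,y_t)_t .$$
The inner product changes by $O(1/T)$ per step, and the squares of the increments in (16) are $\tilde O(\theta^{16}e_t^2)$. Thus (16)–(18) give
$$\begin{aligned}\mathcal E_{t+1}-\mathcal E_t={}&-\tfrac1W(p_t,M_t^\top P_t\beta_tH_t^{-1})_t-\tfrac2W(p_t,p_t)_t\\&+\tfrac1W(p_t,m_t)_t+(p_t-y_t,\xi_t)_t+\tilde O\big(\theta^{15}\|p_t\|e_t+\theta^{16}e_t^2\big).\end{aligned}$$

For the first term, use $\beta_t=Y_tp_tS_t^{-1}$ and $M_t^\top P_tY_t=\theta^{-8}(\Gamma_t+\tilde O(\theta))$. Since $p_tS_t^{-1}p_t^\top$ is positive semidefinite,
$$\begin{aligned}(p_t,M_t^\top P_t\beta_tH_t^{-1})_t&=\operatorname{Tr}\big(Z_tM_t^\top P_tY_t\;p_tS_t^{-1}p_t^\top\big)\\&\ge\tfrac14\theta^{-8}\|Y_t^{-1}\beta_tS_t^{1/2}\|_F^2\ \ge\ c\,\theta^8\sigma^2W\|\beta_t\|^2 .\end{aligned}$$
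By the AM–GM inequality, the error $\tilde O(\theta^{15}\|p_t\|e_t)$ is at most $\frac2W(p_t,p_t)_t+\tilde O(\theta^{16}e_t^2)$. Hence
$$\mathcal E_{t+1}-\mathcal E_t\le-c\Lambda\theta^{16}\|\beta_t\|^2+\tfrac1W(p_t,m_t)_t+(p_t-y_t,\xi_t)_t+\tilde O(\theta^{16}e_t^2). \tag{19}$$

**Step 4: summing the fluctuations.** The term containing $\xi_t$, and the part of $\frac1W(p_t,m_t)_t$ containing $\eta_t$, are martingale differences with coefficients $\tilde O(\theta^{10}e_t)$. By (13), their sum is
$$\lesssim\theta^{10}\Big(\sum e_t^2\Big)^{1/2}\le\theta^4+\theta^{16}\sum e_t^2 .$$

For the remaining part of $m_t$, partition time into blocks $\mathcal I$ of length between $\theta^{-4}$ and $3\theta^{-4}$. Lemma 2, (16) and $S_t\succeq c\theta^{-6}I$ show that $\beta_t,L_t,\bar K_t,p_t$ change by $\tilde O(\theta^6e_t)$ per step. The same then holds for $q_t$ and $e_t$. So $p_t,q_t,e_t$ are constant on each block up to $\tilde O(\theta^2e_t)$.

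Lemma 3(b) gives $\|\sum_{\mathcal I}(x_tx_t^\top-\Sigma_t)\|\lesssim\theta^2|\mathcal I|$. This part therefore contributes $\tilde O(\theta^2\sum e_t^2/W)=\tilde O(\theta^{16}\sum e_t^2)$.

Sum (19), and use $\mathcal E_T\ge0$ and $\mathcal E_{t_1}\lesssim\theta^4$:
$$\Lambda\theta^{16}\sum\|\beta_t\|^2\lesssim\theta^4+\theta^{16}\sum e_t^2 .$$
Since $\theta^{-12}=T^{3/5}$, this is the claim. ∎

## Appendix C: Proofs for Section 8

In this appendix, $D,M,P,H,\Sigma,\Gamma$ without a subscript are evaluated at time $a$.

### C.1 Estimates before a burst

Suppose that $\mathcal G$ holds and $a$ is quiet. Lemma 3 gives $c\sigma^2W\le\mu\lesssim W\rho^2$. With (11), this yields
$$N\lesssim\epsilon W,\qquad N\rho^2\lesssim\epsilon\mu,\qquad \sqrt N\lesssim\epsilon\mu,\qquad 1/\mu\lesssim\epsilon^2\Delta. \tag{20}$$
In particular, $[a,a+N]\subset[t_1,T-1]$.

Let $a\le t\le a+N$ with $t<b$. Lemma 3(a) gives $\|L_t\|\lesssim\Delta$. Hence $\|\check\Theta_t-\Theta_t\|\lesssim\rho$ and $\hat\Theta_t=\check\Theta_t$. It follows that $\|v_t\|\lesssim\rho$, and then that $\bar v_t\lesssim\rho$. By Lemma 3(c),
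$$\|\hat\Theta_t-\Theta_a\|,\ \|\bar K_t-K_a^*\|,\ \|r_t\|\lesssim\rho,\qquad L_tx_t-\beta_tr_t=\Delta\big(Dx_t+\tilde O(\epsilon)\big). \tag{21}$$
By (6), $S_{t+1}=\lambda^{t+1-a}S_a+\tilde O(N\rho^2)$. Together with (20), this gives
$$S_{t+1}^{-1}=S_a^{-1}+\tilde O(\epsilon/\mu),\qquad \gamma_t=1+\tilde O(1/W),\qquad \|g_t\|\lesssim\rho/\mu. \tag{22}$$

### C.2 Proof of Lemma 5

For $a\le t\le b$, sum (8) and use (13) and (20)–(22):
$$\|\beta_b-\beta_t\|\lesssim\frac{\rho\sqrt N}\mu+\frac{(b-t)\Delta\rho}\mu+\frac NT\lesssim\rho\Big(\epsilon+\frac{b-t}h\Big).$$
Since $\|\beta_b\|>2\rho$, we have $\|\beta_t\|>\rho$ for all $t\in[a,b]$ with $b-t\le h/\log^CT$. Since $\|\beta_a\|\le\rho$, we must have $b-a>h/\log^CT$. There are therefore $\gtrsim h\gtrsim N$ such times. ∎

### C.3 Proof of Lemma 6

Call a run *calm* if $a$ is quiet and $b>a+N$.

**Step 1: the unstable map.** On $n\times d$ matrices, define
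$$\Phi(\beta)=\beta-\Delta\,D\Sigma M^\top P\,\beta\,H^{-1}S_a^{-1}.$$
Its eigenvalues are $1-\Delta\nu\omega$, where $\nu$ is an eigenvalue of $\Gamma$ and $\omega>0$ is an eigenvalue of $H^{-1}S_a^{-1}$. The largest $\omega$ has order $1/\mu$. So, on $\mathcal G$, we have $\|\Phi-I\|\le C/h$, and the spectral radius $\varrho$ of $\Phi$ is at least $1+c/h$.

The strictly triangular part of a Schur form of $\Phi$ has norm at most $C/h$. Hence
$$\|\Phi^j\|\le C(1+j/h)^{nd}\varrho^j\lesssim\varrho^j\qquad(0\le j\le N). \tag{23}$$

The function $\omega\mapsto|1-\Delta\nu\omega|$ is convex and equals $1$ at zero. Therefore $\varrho$ is attained at the largest $\omega$ and some $\nu$. For this pair, choose $\mathcal F_a$-measurable unit vectors $\psi\in\mathbb R^d$ and $\phi\in\mathbb C^n$ with
$$H^{-1}S_a^{-1}\psi=\omega\psi,\qquad \phi^*D\Sigma M^\top P=\nu\phi^* .$$
Then
$$|\phi^*\Phi^j(\beta)\psi|=\varrho^j|\phi^*\beta\psi|,\qquad \psi^\top S_a^{-1}\psi=\omega\,\psi^\top H\psi\ge c/\mu. \tag{24}$$

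**Step 2: a second run.** Let $\iota=T^{-2}$. Define a second run, marked by primes, that uses the same noise except that
$$\eta_a'=\eta_a+\iota\psi/\sigma,\qquad w_a'=w_a-\iota B_a\psi .$$
Given $\mathcal F_a$, this shifts a standard Gaussian vector by $O(1/T)$. The laws of the two runs are therefore within $O(1/T)$ in total variation. Write $\delta$ for the primed quantity minus the unprimed one. By construction, $\delta u_a=\iota\psi$ and $\delta x_{a+1}=0$.

With probability $1-o(1)$, all of the following hold:

- both runs satisfy $\mathcal G$;
- (13) holds for the two martingales used in Steps 3 and 4;
- $|\phi^*w_a|\ge1/\log T$.

We show that on this event the runs cannot both be calm. This gives $2\Pr(\text{calm})\le1+o(1)$, as required. Suppose, then, that both are calm, so that (20)–(22) hold for both.

At time $a$ we have $\delta r_a=\iota\psi$ and $\delta X_{a+1}=0$. Lemma 2 gives
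$$\|\delta\bar K_{a+1}\|,\ \|\delta L_{a+1}\|\lesssim\iota/W\lesssim\epsilon\Delta\,\iota/\mu,\qquad \|\delta S_{a+1}\|\lesssim\iota\rho .$$
Thus $\delta g_a=\iota S_a^{-1}\psi+\tilde O(\epsilon\iota/\mu)$, while the prediction error in (8) changes by $\tilde O(\iota)$. It follows that
$$\delta\beta_{a+1}=\iota\,w_a\psi^\top S_a^{-1}+\tilde O(\epsilon\iota/\mu). \tag{25}$$

**Step 3: the other differences are controlled by $\delta\beta$.** For $a<t\le a+N$, put
$$U_t=\max_{a<s\le t}\ \max\big\{\iota/\mu,\ \|\delta\beta_s\|,\ \|\delta\bar K_s\|,\ \|\delta L_s\|/\Delta\big\}.$$
Since $U_t\ge T^{-3}$, the additive term in (13) is negligible below. We have $\|\delta\hat\Theta_t\|\lesssim U_t$ and
$$\delta\hat\Theta_t[I;K_a^*]=-\delta L_t-\delta\beta_t(\bar K_t-K_a^*)-\beta_t'\,\delta\bar K_t=\tilde O(\rho U_t).$$
Both estimates are within $\tilde O(\rho)$ of $\Theta_a$. Integrating the derivative of $K^*$ between them and using Lemma 1, we get
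$$\delta K_t=-H^{-1}\delta\beta_t^\top PM+\tilde O(\rho U_t). \tag{26}$$

The states satisfy $\delta x_{t+1}=(A_t+B_tK_t')\delta x_t+B_t\,\delta K_t\,x_t$, so exponential stability gives $\|\delta x_t\|\lesssim U_t$. In turn,
$$\|\delta X_{t+1}\|\lesssim NU_t,\qquad \|\delta(X_{t+1}^{-1}x_t)\|+|\delta\gamma_t|\lesssim U_t/W,$$
$$\delta r_t=(\delta K_t-\delta\bar K_t)x_t+\tilde O(\rho U_t).$$

By (6), each step adds $\tilde O(U_t/W)$ to $\delta\bar K$ and $\tilde O(\rho U_t)$ to $\|\delta S\|$. By (7), the increment of $\delta L$ is the martingale difference $-\chi w_t\,\delta(X_{t+1}^{-1}x_t)^\top$ plus $\tilde O(\Delta U_t/W)$. Summing, and using (11), (13) and (20),
$$\|\delta\bar K_{t+1}\|\lesssim\epsilon U_t,\qquad \|\delta S_{t+1}\|\lesssim N\rho U_t,\qquad \|\delta L_{t+1}\|\lesssim\frac\iota W+\frac{\sqrt N+N\Delta}W\,U_t\lesssim\epsilon\Delta U_t .$$
Consequently the last two entries in the definition of $U_t$ never attain the maximum.

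Also $\|\delta(S_{t+1}^{-1})\|\,\|r_t\|\lesssim N\rho^2U_t/\mu^2\lesssim\epsilon U_t/\mu$. Hence
$$\delta g_t=S_a^{-1}\,\delta K_t\,x_t+\tilde O(\epsilon U_t/\mu). \tag{27}$$

**Step 4: $\delta\beta$ follows $\Phi$.** We have
$$\|\delta(L_tx_t-\beta_tr_t)\|\,\|g_t'\|\lesssim\rho^2U_t/\mu\lesssim\epsilon U_t/h,\qquad 1-\chi\lesssim\epsilon/h .$$
Take differences in (8), and use (21), (26) and (27):
$$\delta\beta_{t+1}-\delta\beta_t=\chi w_t\,\delta g_t^\top-\Delta\,Dx_tx_t^\top M^\top P\,\delta\beta_t\,H^{-1}S_a^{-1}+\tilde O(\epsilon U_t/h). \tag{28}$$
By (13), the partial sums of the first term are $\lesssim\sqrt N\,U_t/\mu\lesssim\epsilon U_t$.

To replace $x_tx_t^\top$ by $\Sigma$, split the sum into blocks of length $\ell=\lceil\epsilon^{-2}\rceil\lesssim N$, the last possibly shorter. By (28), $\delta\beta$ varies within a block by $\lesssim\ell U_t/\mu\lesssim\epsilon U_t$. By Lemma 3(b), the sum of $x_sx_s^\top-\Sigma$ over a block is
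$$\lesssim\sqrt\ell+\ell\rho+\ell N/T\lesssim\epsilon\ell .$$
The total error from the replacement is therefore $\lesssim\epsilon NU_t/h\lesssim\epsilon U_t$. We conclude that
$$\delta\beta_t=\delta\beta_{a+1}+\sum_{s=a+1}^{t-1}(\Phi-I)\delta\beta_s+F_t,\qquad \|F_t\|\lesssim\epsilon U_t .$$

**Step 5: the runs separate.** Solving this recursion gives
$$\delta\beta_t=\Phi^{t-a-1}\delta\beta_{a+1}+F_t+\sum_{s=a+1}^{t-1}\Phi^{t-1-s}(\Phi-I)F_s .$$
Let $U^*=\max_{a<t\le a+N}\varrho^{-(t-a-1)}U_t$. By (23) and $N\|\Phi-I\|\lesssim1$,
$$\|\delta\beta_t-\Phi^{t-a-1}\delta\beta_{a+1}\|\lesssim\epsilon\,\varrho^{t-a-1}U^*. \tag{29}$$
With (23), (25) and Step 3, this gives $U^*\lesssim\iota/\mu+\epsilon U^*$. Hence $U^*\lesssim\iota/\mu$.

Now apply (24), (25) and (29) at $t=a+N$:
$$|\phi^*\,\delta\beta_{a+N}\,\psi|\ \ge\ \varrho^{N-1}\,\frac\iota\mu\,\Big(\frac c{\log T}-\tilde O(\epsilon)\Big)\ \ge\ e^{c\log^2T}\,T^{-4}\ >\ 1 .$$
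Two calm runs satisfy $\|\delta\beta_{a+N}\|\le4\rho<1$. This contradiction proves the lemma. ∎
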